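\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CZ}{\mathcal{Z}}

\title{Instantons and Large Genus in Cubic Multi--Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large genus behavior of the free energy of Hermitian matrix models with any number of matrices and a cubic interaction. The couplings are symmetric, non--negative and subject to a generic non--degeneracy condition, and the 't~Hooft parameter is positive, small and fixed. In general these models have no known reduction to eigenvalues. We define their one--instanton amplitude as a degeneration of a two--cut free energy, and prove that it gives the asymptotics of the genus $g$ free energy to all orders in $1/g$, overall constant included. For these models this establishes the relation between $(2g)!$ growth and $e^{-1/g_s}$ effects predicted by Shenker. As an application, we obtain an asymptotic equivalent for the partition function of the corresponding spin systems on triangulations whose number of vertices is a small multiple of the genus. The proof is a gauge fixing carried out on ribbon graphs, and it works for complex $N$.
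\end{abstract}

\section{Introduction}

The genus expansion of a string theory is expected to diverge like $(2g)!$, and the divergence is attributed to effects of order $e^{-1/g_s}$. This prediction is due to Shenker \cite{shenker}, and it was later explained in terms of D--instantons \cite{polchinski}. Its quantitative form comes from matrix models. There the effect is the tunneling of one eigenvalue \cite{david}, and the one--instanton amplitude should give the large genus asymptotics to all orders in $1/g$ \cite{msw1}. Models with several matrices generate random surfaces coupled to general lattice matter, so they are the natural place to ask how universal this mechanism is.

The available methods, however, depend on solvability. Instanton amplitudes have been computed from eigenvalue saddle--points and spectral curves \cite{david,kk,msw1,mss}, or from orthogonal polynomials \cite{marino}; see \cite{krsst} for recent developments. Rigorous large genus results rest on topological recursion and determinantal formulae \cite{beg,egggl}, or on special recursions. In particular, triangulations of genus proportional to their size were counted up to subexponential factors in \cite{bl}, and precise asymptotics for one--face maps are given in \cite{eflw}. A generic multi--matrix model is not known to have any of these structures. Its genus expansion exists at small coupling \cite{gms,ms}, but we know of no earlier determination of its large genus asymptotics.

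In this paper we solve this problem for cubic interactions with symmetric non--negative couplings, under the generic condition (H) stated below. Our starting point is the observation of Mari\~no, Schiappa and Weiss \cite{msw2} that instanton amplitudes are degenerate two--cut partition functions, once the Gaussian factors are kept exact. That description survives when the spectral curve is lost. It defines an instanton action $A(t)$ and loop coefficients $\mu_j(t)$ for each of our models. We prove that, for every sufficiently small 't~Hooft parameter $t>0$, the genus $g$ free energy with its Gaussian part removed satisfies
\[
\widehat F_g(t)\sim\frac1\pi\sum_{j\ge0}\mu_j(t)\,\frac{\Gamma(2g-\frac52-j)}{A(t)^{2g-\frac52-j}},\qquad g\to\infty .
\]
For one matrix this is the formula proposed in \cite{msw1}. The class of models includes, for example, any number of ferromagnetic Potts models at high temperature on the same surface.

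The main difficulty is the following. To isolate a genus one must extract coefficients in $N$. This requires the order $k$ of perturbation theory for complex $N$ of size proportional to $k$, where there is no matrix integral to which a saddle--point argument could be applied. We work on ribbon graphs instead. We cut a small fraction of the edges, and show that gluing them back is exponentially well approximated by an integral over one large eigenvalue. This eigenvalue breaks the gauge symmetry and gives a mass to the zero modes of the instanton. The rest of the graph can then be summed into an effective potential for finitely many scalars.

The paper is arranged as follows. Section 2 defines the models and their instanton amplitude, and states the results. Section 3 treats the Gaussian model at complex $N$. Section 4 carries out the gauge fixing. In section 5 we evaluate the resulting integral, finish the proofs and give examples. After the conclusions, two appendices contain the remaining estimates.

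\section{Instantons and Multi--Matrix Models: General Aspects}

\subsection{Multi--Matrix Models}

Let $W_{abc}$, $1\le a,b,c\le d$, be a non--zero totally symmetric tensor with non--negative entries. For $N\times N$ Hermitian matrices $X_1,\ldots,X_d$, put
\be
w(X)=\frac13\sum_{a,b,c}W_{abc}X_aX_bX_c,\qquad V(X)=\frac12\sum_aX_a^2-w(X).
\ee
All matrix integrals are understood as formal series. With $t=g_sN$, and with the average taken in the Gaussian weight $\exp(-\sum_a\tr X_a^2/2g_s)$, we write
\be\label{free}
\log\big\langle e^{\tr w(X)/g_s}\big\rangle=\sum_{k\ge1}g_s^kf_k(N)=\sum_{g\ge0}g_s^{2g-2}\widehat F_g(t),\qquad \widehat F_g(t)=\sum_{h\ge1}F_{g,h}\,t^h .
\ee
By Wick's theorem, $f_k(N)$ is a sum over connected ribbon graphs on $n=2k$ labelled cubic vertices with labelled half--edges. Each edge carries a \emph{flavor} $a\in\{1,\ldots,d\}$. A graph with $h$ faces contributes $\wt\cdot N^h$, where
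\be\label{wt}
\wt=\frac1{n!}\prod_{\rm vertices}\frac{W_{abc}}3 .
\ee
Its genus is given by $k=2g-2+h$. Dually, $F_{g,h}$ is a partition function on triangulations of genus $g$ with $h$ vertices.

We assume throughout:
\begin{quote}
(H) The restriction of $w$ to the unit sphere of $\R^d$ has a unique global maximum, and this maximum is non--degenerate.
\end{quote}
This condition is open. It is also dense among the tensors we consider: there is always a maximum $\xi$ with non--negative entries, and adding $\epsilon\,\xi^{\otimes3}$ to $W$ makes it unique and non--degenerate.

Let $x_*$ be the non--zero critical point of $V$ on the ray through the maximum. Its entries are non--negative, and $V(x_*)=|x_*|^2/6$. Define $T_{ab}=\sum_cW_{abc}x_{*c}$. Then $Tx_*=x_*$, and non--degeneracy says that the other eigenvalues of $T$ are smaller than $1/2$. We write $\det'(1-T)$ for the determinant on the orthogonal complement of $x_*$.

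\subsection{Instantons from the Two--Cut Model}

Use the gauge symmetry to diagonalize $H=\sum_ax_{*a}X_a/|x_*|$. The partition function becomes
\be
Z=\frac1{N!}\int\prod_{i=1}^N\frac{dH_i}{2\pi}\,\Delta^2(H)\,e^{-\sum_iH_i^2/2g_s}\,\big\langle e^{\tr w(X)/g_s}\big\rangle_\perp ,
\ee
where $\langle\cdot\rangle_\perp$ is the normalized Gaussian average over the $d-1$ matrices orthogonal to $H$. This does not solve the model, but it allows us to introduce filling fractions. Let $Z(N_1,N_2)$ be the expansion around the saddle--point at which $N_1$ eigenvalues sit at $0$, the other $N_2$ sit at $|x_*|$, and the orthogonal matrices vanish. The factor $1/N!$ is replaced by $1/N_1!N_2!$.

The kinetic terms in the two diagonal blocks are $1$ and $1-2T$. In the off--diagonal block the kinetic term is $1-T$, restricted to $x_*^\perp$. All three are invertible. The part of the Vandermonde determinant that couples the blocks is represented by ghosts, as in \cite{dgkv}. Hence the expansion is again a sum over ribbon graphs, now with two types of faces:
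\be
Z(N_1,N_2)=Z^{\rm G}_{N_1}Z^{\rm G}_{N_2}\exp\sum_{g\ge0}g_s^{2g-2}\widehat F_g(t_1,t_2),\qquad Z^{\rm G}_N=\frac{g_s^{N^2/2}}{(2\pi)^{N/2}}\prod_{i=0}^{N-1}i!\,.
\ee
Here $t_i=g_sN_i$, and the $\widehat F_g(t_1,t_2)$ are power series with $\widehat F_g(t,0)=\widehat F_g(t)$. The classical action and the one--loop determinants give
\be
\widehat F_0=-\frac{|x_*|^2}6\,t_2+t_1t_2\log\frac{|x_*|^2}{\det'(1-T)}-\frac{t_2^2}2\log\det(1-2T)+\cdots .
\ee
The last determinant is negative. We orient the unstable direction so that its inverse square root is a positive multiple of $i$.

Following \cite{msw2}, the one--instanton amplitude is $Z^{(1)}=Z(N-1,1)/Z(N,0)$. Expanding $\widehat F_g(t-g_s,g_s)-\widehat F_g(t,0)$ in $g_s$, we obtain
\be\label{zone}
Z^{(1)}=i\,\frac{g_s^{1-N}}{\Gamma(N)}\exp\Big(-\frac{\widehat A(t)}{g_s}+\sum_{j\ge0}\beta_j(t)\,g_s^j\Big),\qquad \widehat A(t)=(\partial_{t_1}-\partial_{t_2})\widehat F_0(t,0).
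\ee
This defines real power series $\widehat A$ and $\beta_j$. Stirling's series at $N=t/g_s$ turns (\ref{zone}) into
\be\label{mu}
Z^{(1)}=i\,e^{-A(t)/g_s}\sum_{j\ge0}\mu_j(t)\,g_s^{j+1/2},\qquad A(t)=\widehat A(t)+t\log t-t .
\ee
In particular,
\be\label{explicit}
A(t)=\frac{|x_*|^2}6+t\log\frac{t\,\det'(1-T)}{e\,|x_*|^2}+O(t^2),\qquad
\mu_0(t)=\sqrt{\frac t{2\pi}}\;\frac{\det'(1-T)\,\big(1+O(t)\big)}{|x_*|^2\,|\det(1-2T)|^{1/2}} .
\ee

\subsection{Statement of the Results}

\begin{theorem}\label{main}
Let $W$ be symmetric, non--negative and satisfy {\rm(H)}. There is $t_0>0$ such that all the series $\widehat F_g$, $\widehat A$ and $\beta_j$ converge for $|t|<t_0$. For every $0<t<t_0$ and every $p\ge1$, as $g\to\infty$,
\be
\widehat F_g(t)=\frac1\pi\sum_{j=0}^{p-1}\mu_j(t)\,\frac{\Gamma(2g-\frac52-j)}{A(t)^{2g-\frac52-j}}+O\Big(\frac{\Gamma(2g-\frac52-p)}{A(t)^{2g}}\Big).
\ee
\end{theorem}

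\begin{theorem}\label{count}
Under the same assumptions there is $\epsilon_0>0$ with the following property. Let $g\to\infty$ with $h/g$ in a compact subset of $(0,\epsilon_0)$. Let $t$ be the small positive solution of $-t\partial_t\log A=h/2g$, and put $\varsigma=-(t\partial_t)^2\log A>0$. Then
\be
F_{g,h}\sim\frac{\mu_0(t)}{\pi\sqrt{4\pi g\varsigma}}\;\frac{\Gamma(2g-\frac52)}{A(t)^{2g-\frac52}\;t^h}.
\ee
\end{theorem}

Multiplying $W$ by a constant only rescales $g_s$ and $t$. In the proofs we therefore assume $|x_*|=1$, and we put $\Omega_k=6^kk!$. Both theorems follow from a dispersion relation at complex $N$.

\begin{theorem}\label{disp}
Under the same assumptions there are $\lambda,c_0>0$ such that $\widehat A$ and all $\beta_j$ converge for $|t|<\lambda$, and such that the following holds for large integers $k_0$. Let $I=[1/12k_0,\,1/3k_0]$. There is a function $\CZ(N,g_s)$, holomorphic in $|N|\le\lambda k_0$ and continuous in $g_s\in I$, such that for $k_0\le k\le 11k_0/10$
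\be\label{dispeq}
f_k(N)=\frac1{2\pi i}\int_I\frac{dg_s}{g_s^{k+1}}\Big(\CZ(N,g_s)+(-1)^k\CZ(-N,g_s)\Big)+O\big(e^{-c_0k}\Omega_k\big).
\ee
For every $p$, the function $\CZ$ equals the right--hand side of {\rm(\ref{zone})}, with $t=g_sN$ and with the sum over $j\ge p$ replaced by $O(g_s^p)$. The estimates are uniform in $N$, $k$, $k_0$ and $g_s$.
\end{theorem}

The second term in (\ref{dispeq}) vanishes at positive integer $N$. It plays the role of the anti--eigenvalue contribution of \cite{mss}.

\section{The Gaussian Model at Complex $N$}

From now on $C$ and $c$ denote positive constants, which may change from line to line. In this section $N$ is complex, and $M\ge12$ is an integer with $|N|+1\le M$.

\subsection{Gluing Polygons}

Let $\E_N$ be the expectation for a Gaussian Hermitian matrix $G$ with entries of unit variance. For a partition $l=(l_1,\ldots,l_r)$ of $2m$, the moment
\[
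\CG_l(N)=\E_N\prod_i\tr G^{l_i}
\]
is a polynomial in $N$. It counts the gluings of $r$ polygons, with a weight $N$ per face. Gluing one side of the first polygon gives the loop equation $\CG_l=\CG_{\D l}$. Here $\D l$ is a formal sum of $2m-1$ terms. In $l_1-1$ of them the first polygon splits into two, of lengths $a$ and $b$ with $a+b=l_1-2$. In the others it merges with a second polygon, giving length $l_1+l_i-2$. A polygon of length zero stands for a factor $N$.

We write $\m(s)=\E|x|^{2s}=2^s\Gamma(s+\frac12)/\sqrt\pi$ for a standard Gaussian scalar $x$, so that $\m(s)=(2s-1)\m(s-1)$. We give a polygon of length $l$ the weight
\be
\omega(l)=\omega_M(l)=1+\frac M{(l+1)^2},
\ee
and we extend $\omega$ multiplicatively to partitions. This weight is decreasing, and it satisfies
\be\label{omega}
\omega(l+l'-2)\le\omega(l)\omega(l')\quad(l,l'\ge1),\qquad \sum_{(a,b)\in\mathcal S}\omega(a)\omega(b)\le(|\mathcal S|+CM)\,\omega(l),
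\ee
for any set $\mathcal S$ of pairs with $a+b=l-2$. The first inequality is monotonicity unless $l=l'=1$, when it follows from $M\ge8$. The second follows by expanding the product and using $\sum_{a+b=l-2}(a+1)^{-2}(b+1)^{-2}\le C(l+1)^{-2}$. Iterating the loop equation, we get for $m\ge M$
\be\label{crude}
|\CG_l(N)|\le\omega(l)\prod_{i=1}^m(2i-1+CM)\le\omega(l)\,\m(m)\,(Cm/M)^{CM}.
\ee

The same argument applies to graphs with flavors. A \emph{leg} is a half--edge that is left unglued. The faces of a ribbon graph with legs are its boundary components, and the \emph{length} of a face is the number of legs on it.

\begin{lemma}\label{faces}
Take $n\ge M$ cubic vertices. Declare some half--edges to be legs, and divide the others into a bounded number of classes, with an involution on the set of classes. Among the gluings that match each class with its image, the average of
\[
(1+M)^{-\#\,\rm components}\prod_{\rm faces}\omega({\rm length})
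\]
is at most $(Cn/M)^{CM}$.
\end{lemma}

\begin{proof}
Reveal the gluing one edge at a time. Always glue a half--edge of an exposed vertex, and expose a new vertex only when no such half--edge is available. Keep track of the product of $\omega$ over the boundary polygons of the exposed part, counting all unglued half--edges in their lengths. Divide it by $1+M$ for each component that has been started.

Starting a component multiplies this quantity by $\omega(3)/(1+M)\le1$. Attaching a new vertex or merging two polygons does not increase it. If the chosen half--edge has $\nu$ possible partners, the sum over them is therefore at most $\nu+CM$ times the previous value, by (\ref{omega}). The number $\nu$ equals $2i-1$ or $i$, where $i$ is the number of edges of that class still to be formed. The number of gluings is $\prod\nu$, so the average is at most $\prod(1+CM/\nu)\le(Cn/M)^{CM}$.
\end{proof}

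We shall also use the standard bound $\E_M\|G\|^{2j}\le(C(M+j))^j$. It implies that the number of connected cubic ribbon graphs with $L$ loops and at least $h$ faces, up to isomorphism, is at most
\be\label{maps}
C^LL^{L+1-h}.
\ee
Indeed, such a graph is obtained from one of $C^L$ plane spanning trees by gluing a $2L$--gon, and $\CG_{(2L)}(L)\le L(CL)^L$.

\subsection{The One--Eigenvalue Approximation}

Define a formal Laurent series by
\be
\rho_l(x)=\E_{N-1}\Big[\det(1-Y/x)^2\prod_i\big(x^{l_i}+\tr Y^{l_i}\big)\Big]=\sum_{j\ge0}\rho_{l,j}\,x^{|l|-2j},
\ee
where the determinant is expanded in traces of the Gaussian matrix $Y$. The coefficients are polynomials in $N$. For $|l|=2m$ and an integer $J$, put
\be
\CI_l(N)=\frac1{\Gamma(N)}\sum_{j=0}^J\rho_{l,j}\,\m(N-1+m-j).
\ee
This is the term by term integral over one separated eigenvalue $x$, truncated at degree $2J$ in the remaining matrix.

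Let $d_i(Y)$ be the coefficient of $z^i$ in $\det(1-zY)^2$. If $i+|l|=2j$, then
\be\label{ybound}
\Big|\E_{N-1}\,d_i(Y)\prod_s\tr Y^{l_s}\Big|\le C^{M+j}(M+j)^j\prod_sM4^{-l_s},\qquad\text{and so}\quad|\rho_{l,j}|\le C^{M+j}(M+j)^j\,\omega(l)\ \text{ for all } l .
\ee
To see this, note that moments have non--negative coefficients in $N-1$. We may therefore replace $N-1$ by $M$ and $\det^2$ by $\det^{-2}$, and then bound $|\tr Y^s|$ by $M\|Y\|^s$. Stirling's formula and the reflection formula give $|1/\Gamma(N)|\le C^MM^{-\re N}$. Hence, for $s\ge2M$,
\be\label{gamma}
\frac{s^{\re N-1}}{|\Gamma(N)|}\le(Cs/M)^M,\qquad\frac{\m(s+\re N-1)}{|\Gamma(N)|}\le(Cs/M)^M\,\m(s).
\ee

\begin{proposition}\label{gauss}
If $5M\le J\le cm$ and $l$ is a partition of $2m$ with $r$ parts, then
\[
\big|\CG_l(N)-\CI_l(N)-(-1)^{m+r}\CI_l(-N)\big|\le(3/2)^r\,\omega(l)\,\m(m)\,(Cm/M)^{CM}(CJ/m)^J .
\]
\end{proposition}

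\begin{proof}
Call the difference on the left $\Delta_l$, and let $\varepsilon$ denote any quantity of the form $(Cm/M)^{CM}(CJ/m)^J$. The case $r=1$ is proved in appendix A. We reduce to it by running the loop equation through partitions of $2m'$, with $m/2\le m'\le m$.

For positive integer $N$,
\[
\frac{x^{2N-2}e^{-x^2/2}}{\sqrt{2\pi}\,\Gamma(N)}\,\rho_l(x)=\E_N\Big[\tr\delta(x-G)\prod_i\tr G^{l_i}\Big].
\]
Gaussian integration by parts then gives, with $l'=(l_2,\ldots,l_r)$,
\[
\rho_l-\rho_{\D l}=\Big(x-\partial_x-\frac{2N-2}x\Big)\big(x^{l_1-1}\rho_{l'}\big).
\]
Each coefficient is polynomial in $N$, so this holds for all $N$. On integrating term by term the right--hand side telescopes, and
\[
\CI_l-\CI_{\D l}=\frac{\rho_{l',J}\,\m(s)-\rho_{\D l,J}\,\m(s-1)}{\Gamma(N)},\qquad s=N-1+m'-J .
\]
We have $\m(m'-J)\le m'^{-J}\m(m')$. By (\ref{omega}), (\ref{ybound}) and (\ref{gamma}), this defect is at most $\varepsilon\,\omega(l)\m(m')$. The term $(-1)^{m'+r}\CI_l(-N)$ obeys the same approximate loop equation. Therefore $|\Delta_l-\Delta_{\D l}|\le\varepsilon\,\omega(l)\m(m')$.

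Let $D_{m'}$ be the maximum of $|\Delta_l|/\big((3/2)^r\omega(l)\m(m')\big)$ over partitions of $2m'$. Take $l_1$ to be the smallest part, so that $l_1\le2m'/r$. For $r\ge3$, by (\ref{omega}), the terms of $\Delta_{\D l}$ contribute at most
\[
\frac{\frac32(l_1+CM)+\frac23(2m'-l_1)}{2m'-1}\,D_{m'-1}\le0.96\,D_{m'-1},
\]
provided $c$ is small. For $r=2$ the splittings contribute at most $0.8\,D_{m'-1}$. The mergings then produce a single polygon, and contribute at most $\varepsilon$. Thus $D_{m'}\le0.96\,D_{m'-1}+\varepsilon$.

At $m'=\lceil m/2\rceil$ we have $D_{m'}\le(Cm/M)^{CM}$, by (\ref{crude}), (\ref{ybound}) and (\ref{gamma}). Finally, $0.96^{m/2}\le(CJ/m)^J$ if $C$ is large.
\end{proof}

\section{Gauge Fixing on Ribbon Graphs}

\subsection{The Classical Instanton}

Let $\|X\|^2=\sum_a\tr X_a^2$, and let $\CO=\{x_*\otimes vv^\dagger:|v|=1\}$ be the gauge orbit of the instanton.

\begin{lemma}\label{orbit}
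For each positive integer $N$ there is $c_N>0$ such that $3\tr w(X)\le1-c_N\,{\rm dist}(X,\CO)^2$ whenever $\|X\|=1$.
\end{lemma}

\begin{proof}
By Banach's theorem \cite{banach}, the norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal. So $|W(x,y,z)|\le|x||y||z|$. Since $W\ge0$, this extends to complex vectors. Let $X_{ij}\in\mathbb C^d$ be the vector of $(i,j)$ entries, and put $P_{ij}=|X_{ij}|$. Then
\[
3\tr w(X)\le\tr P^3\le(\tr P^2)^{3/2}=1 .
\]
Equality forces $W(X_{11},X_{11},X_{11})=|X_{11}|^3$, and so $X_{11}\in\R_{\ge0}\,x_*$ by (H). This holds in every orthonormal basis, so $X=x_*\otimes H$ with $H\ge0$. Now $\tr H^2=\tr H^3=1$ shows that $X\in\CO$.

The Hessian of $\tr V$ at a point of $\CO$ has the blocks $1-2T$, $1-T$ and $1$. It is positive in the directions tangent to the sphere and normal to $\CO$. Compactness finishes the proof.
\end{proof}

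Relabel the matrices so that $x_{*1}>0$. For a small $\eta>0$, add a matrix of flavor $0$ by setting
\be
\widetilde w(z)=w(y(z)),\qquad y(z)=\big(\sqrt\eta\,z_0+\sqrt{1-\eta}\,z_1,\ z_2,\ldots,z_d\big).
\ee
The map $y$ sends standard Gaussians to standard Gaussians. We may therefore compute $f_k$ with the tensor $\widetilde W$ of $\widetilde w$, and from now on $\wt$ refers to $\widetilde W$. This tensor is non--negative, and an entry with $p$ indices equal to $0$ is $O(\eta^{p/2})$. Its instanton $z_*$ has $z_{*0}=\sqrt\eta\,x_{*1}$. Changing $\eta$ amounts to a rotation of $\R^{d+1}$, so Lemma \ref{orbit} holds for $\widetilde w$ uniformly in $\eta$.

We fix the scales
\be
\delta=\eta^{5/2},\qquad\lambda=\eta^6,\qquad J=\lfloor\delta k\rfloor,\qquad M=\lceil\lambda k\rceil+1,\qquad|N|\le\lambda k .
\ee
The constants $C$ and $c$ depend only on $W$. We choose $\eta$ small, and then $k$ large. In particular $(Ck/M)^{CM}\le e^{\eta^3k}$. The sign $\lesssim$ means an inequality up to a factor $e^{C\delta k}$. A quantity is \emph{negligible} if it is $O(e^{-c\delta k}\Omega_k)$.

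\subsection{Diagrams}

A \emph{cluster} of a graph is a connected component of the subgraph formed by all vertices and the edges of non--zero flavor. A \emph{diagram} is a ribbon graph on $n=2k$ labelled cubic vertices, possibly disconnected and with legs, decorated as follows.
\begin{itemize}
\item Each edge has a flavor in $\{0,\ldots,d\}$, and each leg has flavor $0$.
\item Each face is black or white.
\item Each cluster has a \emph{kind}, which is $\circ$, $+$ or $-$. The number $u$ of vertices of kind $\pm$ is at most $\delta k$.
\item Every edge of flavor $0$ has at least one end of kind $+$, and no leg is attached to a vertex of kind $+$.
\end{itemize}
Black will be the index of the separated eigenvalue, and white will stand for the other $N-1$ indices. The kinds will enforce connectivity.

Let $b$ and $b'$ be the numbers of legs on black and on white faces. Let $q$ be the number of edges that are white on both sides. The \emph{majorant} of a diagram is
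\be
\wt\cdot\m(b/2)\,\m(b'/2)\prod_{\rm white\ faces}\omega_{2M}({\rm length}).
\ee

\begin{lemma}\label{tails}
Consider the diagrams in which at most one connected component has no black face. The sum of their majorants is $\lesssim\Omega_k$. The sum is at most $\eta^{c\delta k}\Omega_k$ when restricted to any of these classes:
\begin{enumerate}
\item[\rm(i)] more than $\delta k$ vertices lie outside the largest cluster;
\item[\rm(ii)] the number of legs is not between $5\eta x_{*1}^2k$ and $7\eta x_{*1}^2k$;
\item[\rm(iii)] $b'\le2J$, and either $q>\eta^{9/4}k$ or more than $k/2$ edges have a white side.
\end{enumerate}
The bound for {\rm(i)} also holds for the connected graphs that make up $f_k$, with weights $\wt\cdot|N|^h$.
\end{lemma}

The proof combines Lemmas \ref{faces} and \ref{orbit} with Stirling's formula, and is given in appendix B. The factor $\eta^{c\delta k}$ is small enough to absorb any loss of the form $e^{C\delta k}$.

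\subsection{Separating One Eigenvalue}

Call a diagram \emph{admissible} if every connected component contains a black face and a vertex that is not of kind $+$. Suppose it has $h$ white faces of length zero, and other white faces of lengths $l'_1,l'_2,\ldots$. Define its amplitude by
\be
\mathcal A(x_0)=(-1)^{\#\{\text{clusters of kind }-\}}\;\wt\cdot(N-1)^h\,x_0^b\;\E_{N-1}\Big[\det(1-Y/x_0)^2\prod_i\tr Y^{l'_i}\Big]_{\le J}.
\ee
The subscript means that we keep the terms of degree $2j\le2J$ in $Y$. In particular, $\mathcal A=0$ if $b'>2J$. Let $\chi$ be the indicator function of $\frac1{10}\le x_0^2/(\eta x_{*1}^2k)\le100$, and put
\be\label{fplus}
f_k^+(N)=\sum_{\rm admissible}\frac1{\Gamma(N)}\,\E\big[\chi\,|x_0|^{2N-2}\mathcal A(x_0)\big],
\ee
where $x_0$ is a standard Gaussian scalar.

Each term of (\ref{fplus}) is $\lesssim$ the majorant of its diagram in absolute value. This follows from (\ref{ybound}) and (\ref{gamma}), because on the support of $\chi$, and for $b'\le2j\le2J$,
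\[
(M+j)^j|x_0|^{b'-2j}\le(2J)^{b'/2}\le Ce^J\,\m(b'/2).
\]

\begin{proposition}\label{sep}
The difference $f_k(N)-f_k^+(N)-(-1)^kf_k^+(-N)$ is negligible.
\end{proposition}

\begin{proof}
By Lemma \ref{tails}, we may restrict $f_k$ to graphs that have a cluster with at least $n-\delta k$ vertices. Give this cluster the kind $\circ$, and give all the others the kind $+$. Cut into two legs every edge of flavor $0$ that has both ends in the large cluster. We call the resulting connected diagram \emph{principal}; its faces are not yet colored.

Every pairing of the legs of a principal diagram gives a connected graph from which the same diagram is recovered. Hence, up to a negligible error,
\[
f_k(N)=\sum_{\rm principal}\wt\cdot N^h\,\CG_l(N).
\]
Here $h$ counts the faces of length zero, and $l$ lists the lengths of the other $r$ faces, with $|l|=2m$.

To estimate errors, regard these diagrams as entirely white. By (\ref{crude}) and Lemma \ref{tails}(ii), we may assume $5\le2m/(\eta x_{*1}^2k)\le7$. We then apply Proposition \ref{gauss}. We have $\frac32\omega_M(l)\le\omega_{2M}(l)$ for $l+1\le\sqrt M$, and there are only $o(k)$ longer faces. So the total error is $\lesssim(C\eta^{3/2})^J\Omega_k$, which is negligible. By Euler's formula $h+m+r\equiv k \pmod 2$. The term containing $\CI_l(-N)$ is therefore $(-1)^k$ times the term containing $\CI_l(N)$, evaluated at $-N$.

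In $\CI_l(N)$, write each $\m(s)$ as $\E|x_0|^{2s}$ and insert $\chi$. By the Gaussian tail bound, (\ref{ybound}) and (\ref{gamma}), this changes $\CI_l$ by at most $e^{-c\eta k}\omega(l)\m(m)$. Next expand $N^h=(1+(N-1))^h$ and $\prod_i(x_0^{l_i}+\tr Y^{l_i})$. This colors the faces black and white, and the entirely white coloring contributes zero. After removing the restriction on $m$ by Lemma \ref{tails}(ii), we obtain the part of (\ref{fplus}) that comes from principal diagrams.

It remains to show that the rest of (\ref{fplus}) is negligible. Discard class (i) of Lemma \ref{tails}. If a remaining diagram has a cluster, other than the largest, which is not of kind $+$, choose the one containing the smallest label and exchange its kind between $\circ$ and $-$. This involution preserves admissibility and reverses the sign of $\mathcal A$. The diagrams on which it is not defined are exactly the principal ones.
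\end{proof}

\subsection{The Effective Potential}

Call an edge \emph{scalar} if it is black on both sides and joins two vertices of kind $\circ$. Its flavor $a$ is then non--zero. We cut all scalar edges and give each half the weight $x_a$. Averaging over a standard Gaussian vector $x'=(x_1,\ldots,x_d)$ restores them.

Insert in this average the indicator function $\chi'$ of $k\le|x'|^2\le20k$. This multiplies each diagram by a number in $[0,1]$. The number is $1-O(e^{-ck})$ if the diagram has at least $2k$ scalar edges, which is true outside classes (ii) and (iii) of Lemma \ref{tails}. The insertion of $\chi'$ thus has a negligible effect. So does the restriction to $q\le\eta^{9/4}k$.

Next write $\det(1-Y/x_0)^2=\exp(-2\sum_i\tr Y^i/ix_0^i)$. Draw the $i$--th term as a cycle of $i$ cubic \emph{ghost} vertices around a black face. Each ghost vertex has weight $1/x_0$ and carries a white leg, and each cycle has a factor $-2$. The average over $Y$ pairs all white legs into $j$ new edges, and every white face then has weight $N-1$.

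We call the connected components of the resulting graph \emph{blobs}. Their external half--edges are black legs and halves of scalar edges. Admissibility is a condition on each blob separately, because a component containing a scalar edge is automatically admissible. The sign also factors over blobs, and every blob has a black face.

Give each non--ghost vertex a factor $\gamma$, and put
\be
x=(x_0,x'),\qquad z=\gamma x,\qquad g_s=\gamma^2,\qquad\tau=g_s(N-1).
\ee
A blob with $L$ loops and $h$ white faces has $h\le L$, since it has at most $L+1$ faces in all. Counting half--edges shows that its weight is $g_s^{L-h-1}\tau^h$ times a Laurent monomial in $z$. The single vertices of kind $\circ$ sum to $\widetilde w(z)/g_s$. Let $U_{L,h}(z)$ be the sum of the monomials of all the other blobs with given $L$ and $h$, with no restriction on their size.

Write $\bar z=(|z_0|,\ldots,|z_d|)$. For a small constant $c_1$, let $\mathcal D$ be the set of $z\in\mathbb C^{d+1}$ with $c_1\sqrt\eta\le|z_0|\le\sqrt\eta/c_1$ for which
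\[
\text{either}\quad|z|\le1-\eta,\qquad\text{or}\quad|z|\le1+c_1\eta\ \text{ and }\ |\bar z-z_*|\le c_1 .
\]

\begin{lemma}\label{blobs}
On $\mathcal D$ we have $|U_{0,0}|\le C\eta^3$, and $|U_{L,h}|\le(C\eta^{-2})^LL^{L-h}$ for $L\ge1$. These bounds hold for the sums of absolute values, even if each blob is given an extra factor $2^{u+j+q}$. Moreover, every blob satisfies $L\le1+q+j+3u$.
\end{lemma}

\begin{proof}
We use the decomposition of a graph into trees, chains and a cubic core \cite{wright}. An edge will be called black, white or mixed according to its two sides.

\emph{The gap.} Let $T'$ be the matrix $\sum_c\widetilde W_{abc}\bar z_c$, restricted to non--zero flavors $a,b$. We claim that $\|T'\|\le1-c\eta$. Banach's theorem gives $\|T'\|\le|z|$, which settles the first case in the definition of $\mathcal D$. In the second case $T'$ is a non--negative matrix close to $T$. Its norm is its top eigenvalue, and the corresponding unit eigenvector $v$ is close to $x_*$. Since $|y(0,v)|^2=1-\eta v_1^2$, Banach's theorem gives $\|T'\|\le|z|(1-\eta v_1^2)$. This proves the claim when $c_1$ is small.

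\emph{Trees.} External half--edges are black, so every hanging tree is entirely black. Move the factors $\sqrt\eta$ from the vertices to the half--edges of flavor $0$. Then each edge of flavor $0$ and each black leg has weight $O(\eta)$. Let $\theta_\circ$ and $\theta_\pm$ be the total weights of planted trees whose root has the indicated kind. A black edge inside a blob cannot join two vertices of kind $\circ$. So these weights are bounded by the iterates, starting from zero, of
\[
\theta_\circ\mapsto C(1+\eta\theta_\pm)^2,\qquad\theta_\pm\mapsto C(\eta+\eta\theta_\circ+\theta_\pm)^2 .
\]
Hence $\theta_\circ=O(1)$ and $\theta_\pm=O(\eta^2)$. The trees that can hang from a half--edge at a vertex of kind $\circ$ have total weight $O(\eta^3)$. At a vertex of kind $\pm$, the trees and the possible leg have total weight $O(\eta)$. Rooting a tree blob at a vertex of kind $\pm$ gives the bound on $U_{0,0}$.

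\emph{Chains.} Remove the hanging trees, and consider a chain of bivalent vertices. Its edges are all black or all mixed, unless it is a single white edge. Ghost vertices are never bivalent. To pass from one vertex of kind $\circ$ to the next through vertices of kind $\pm$, one needs two edges of flavor $0$ and at least one such vertex. This has weight $O(\eta^3)$. The transfer matrix between successive vertices of kind $\circ$ therefore has norm at most $\|T'\|+O(\eta^3)$ on a mixed chain, and $O(\eta^3)$ on a black chain. Runs of vertices of kind $\pm$ form geometric series of ratio $O(\eta)$. So the sum over mixed chains is $O(1/\eta)$, and the sum over other chains is $O(1)$. Applied to closed chains, this gives the case $L=1$.

\emph{Cores.} For $L\ge2$, replacing the chains by edges leaves a cubic graph with $2L-2$ vertices and at least $h+1$ faces. A non--ghost vertex has at most two mixed half--edges, and we charge $\eta^{-1/2}$ to each. A ghost vertex has weight $O(\eta^{-1/2})$, and its edges cannot be subdivided. Each core thus contributes at most $(C/\eta)^{2L}$, including the sum over face colors. The bound on $U_{L,h}$ follows from (\ref{maps}).

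Finally, each core vertex meets an edge of the blob that is white or black. There are $q+j$ white edges, and each black edge has an end of kind $\pm$. So $2L-2\le2(q+j+3u)$.
\end{proof}

Let $k_0\le k\le11k_0/10$ and $L_0=\lfloor3\eta^{9/4}k_0\rfloor$. The effective potential is
\be
U(z,\tau,g_s)=\sum_{L=0}^{L_0}\sum_{h=0}^LU_{L,h}(z)\,g_s^{L-h}\tau^h .
\ee
Suppose that $z\in\mathcal D$, $|g_s|\le1/k$ and $|\tau|\le2\lambda$. The term $(L,h)$, with $L\ge1$, is then bounded by
\be\label{terms}
\big(C\eta^{-2}L|g_s|\big)^{L-h}\big(C\eta^{-2}|\tau|\big)^h,
\ee
and both bases are smaller than $1/2$. It follows that $|U|\le C\eta^3$ for large $k$. This remains true with absolute values and the extra factors $2^{u+j+q}$.

By the last assertion of Lemma \ref{blobs}, every blob in the diagrams we have kept has $L\le L_0$. The exponential formula for labelled graphs now gives, up to a negligible error,
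\be\label{expform}
f_k^+(N)=\frac1{\Gamma(N)}\,\E\Big[\chi\chi'\,|x_0|^{2N-2}\,[\gamma^{2k}]\;e^{\widetilde w(z)/g_s}\big\{e^{U/g_s}\big\}\Big].
\ee
The braces keep only the collections of blobs whose totals satisfy $u\le\delta k$, $j\le J$ and $q\le\eta^{9/4}k$. Every omitted collection has $u+j+q>\delta k$. Hence, if in addition $|g_s|\ge c/k$,
\be\label{braces}
\big|e^{U/g_s}-\{e^{U/g_s}\}\big|\le2^{-\delta k}e^{C\eta^3k}.
\ee

\section{The Large Genus Limit}

\subsection{The Saddle--Point}

Write $x=R\xi$, with $\xi$ on the unit sphere of $\R^{d+1}$. Extract the coefficient in (\ref{expform}) by Cauchy's formula, with $\gamma=\zeta/R$. We take $|\zeta|=1$ if $\xi$ is within distance $c_1$ of $\pm z_*$, and $|\zeta|=1-\eta$ otherwise. On the support of $\chi\chi'$ we have $k\le R^2\le21k$, and $z=\zeta\xi$ lies in $\mathcal D$. So the preceding bounds apply. Up to a factor $e^{C\eta^3k}$, the integrand is bounded by
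\be\label{modulus}
R^{2k}e^{-R^2/6}\;\cdot\;|\zeta|^{-2k}\exp\Big(-R^2\big(\tfrac13-\widetilde w(\xi)\re\zeta\big)\Big).
\ee
The first factor is at most $\Omega_k$, and it is maximal at $R^2=6k$. By (H), the second factor is at most $1$. It is at most $e^{-c\delta k}$ unless $(\xi,\zeta)$ is within $\sqrt\delta$ of $(z_*,1)$ or of $(-z_*,-1)$.

Since $\eta^3\ll\delta$, we may drop the braces by (\ref{braces}). We may also restrict to these two neighborhoods and to $R^{-2}\in I$. There $\chi\chi'=1$, and the two neighborhoods contribute equally.

For fixed $\xi$ and $\zeta$, rotate the segment of integration in $R$ by the angle $\arg\zeta$. The connecting arcs are negligible, because the first factor of (\ref{modulus}) is at most $e^{-ck}\Omega_k$ at the endpoints, and the rotation costs at most $e^{C\sqrt\delta k}$. Now $g_s=\zeta^2/R^2$ runs over $I$. Changing variables to $(z,g_s)$, we find up to a negligible error
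\be\label{fz}
f_k^+(N)=\frac1{2\pi i}\int_I\frac{dg_s}{g_s^{k+1}}\,\CZ(N,g_s),
\ee
where
\be\label{Zdef}
\CZ(N,g_s)=\frac{g_s^{1-N}}{\Gamma(N)}\int_\Sigma\frac{d^{d+1}z}{(2\pi g_s)^{(d+1)/2}}\;z_0^{2N-2}\exp\frac{-\widetilde V(z)+U\big(z,g_s(N-1),g_s\big)}{g_s}.
\ee
Here $\widetilde V=\frac12\sum_az_a^2-\widetilde w$, and $\Sigma=\{e^{i\phi}\xi:|\phi|\le\sqrt\delta,\ |\xi-z_*|\le\sqrt\delta\}$. The factor $2$ from the two neighborhoods has cancelled against $|dR/R|=dg_s/2g_s$. Together with Proposition \ref{sep}, this proves (\ref{dispeq}).

We now expand (\ref{Zdef}) at fixed $t=g_sN$, with $|t|\le\lambda$. By (\ref{terms}), $U$ has a uniform asymptotic expansion in $g_s$, whose coefficients are holomorphic in $(z,t)$ and independent of $k_0$. The phase of the integral is
\[
\Phi(z,t)=\widetilde V(z)-\sum_{L\ge0}U_{L,L}(z)\,t^L-2t\log z_0 .
\]
The set $\mathcal D$ contains a complex ball of radius $c\eta$ around $z_*$, on which $\Phi-\widetilde V=O(\eta^3)$. By Cauchy's estimates, on half of this ball the difference has gradient $O(\eta^2)$ and Hessian $O(\eta)$. So $\Phi$ has a unique nearby critical point $z_c(t)=z_*+O(\eta^2)$. It is holomorphic in $t$, and real for real $t$.

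On $\Sigma$ we have $\re\widetilde V\ge\frac16+c|z-z_*|^2$. Translate $\Sigma$ by $z_c-z_*$. The boundary contribution is exponentially small, since $\delta\gg\eta^3$. On the translated contour, $\re(\Phi(z)-\Phi(z_c))\ge c|z-z_c|^2$. Laplace's method therefore gives a uniform expansion of $\CZ$ of the form (\ref{zone}), with some holomorphic functions $\widehat A^\sharp$ and $\beta^\sharp_j$ in place of $\widehat A$ and $\beta_j$. The function $\widehat A^\sharp(t)=\Phi(z_c,t)$ is real on the real axis, and $\widehat A^\sharp(0)=\frac16+O(\eta^3)$.

\subsection{Identifying the Instanton Amplitude}

To identify these functions, we compare (\ref{dispeq}) with the large order behavior at fixed rank. Say that a sequence is \emph{governed} by a formal series $g_s^{-s}e^{-a/g_s}\sum_jc_jg_s^j$ if its $k$--th term has the asymptotic expansion
\[
\frac1{2\pi i}\sum_jc_j\,\Gamma(k+s-j)\,a^{-k-s+j}.
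\]
For given $s$ and $c_0\ne0$, the sequence determines the series.

Fix a positive integer $N$. Then $\CZ(-N,g_s)=0$. By (\ref{dispeq}), the sequence $f_k(N)$ is governed by (\ref{zone}) with $\widehat A^\sharp$ and $\beta_j^\sharp$, expanded at $t=g_sN$.

On the other hand, the coefficient of $g_s^k$ in $\langle e^{\tr w/g_s}\rangle=Z(N,0)/Z^{\rm G}_N$ is a Gaussian integral over $\R^{dN^2}$. We apply Lipatov's method \cite{lipatov}, which here is the argument leading to (\ref{fz}), with $U=0$ and without the factor $|x_0|^{2N-2}/\Gamma(N)$. By Lemma \ref{orbit}, the integral localizes on the non--degenerate critical manifold $\CO$. The coefficients are therefore governed by the saddle--point expansion of the normalized matrix integral around $\CO$. After diagonalizing $H$, this expansion is $Z(N-1,1)/Z^{\rm G}_N$.

We now use Bender's theorem \cite{bender}, in the form given in \cite{borinsky}. If the coefficients of a series $S=1+O(g_s)$ are governed by $S_1$, then those of $\log S$ are governed by $S_1/S$. Thus $f_k(N)$ is governed by $Z^{(1)}$.

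The two series agree for every positive integer $N$. Their leading terms show that $\widehat A^\sharp$ and $\widehat A$ have the same constant and linear coefficients, and that $e^{\beta^\sharp_0(0)}=e^{\beta_0(0)}$. In their logarithms, the coefficient of each positive power of $g_s$ is a polynomial in $N$. Every other Taylor coefficient of $\widehat A$ and of the $\beta_j$ occurs exactly once among the coefficients of these polynomials. Hence $\widehat A^\sharp=\widehat A$ and $\beta_j^\sharp=\beta_j$, for a suitable branch of $\beta_0^\sharp$. This completes the proof of Theorem \ref{disp}. \qed

\subsection{Fixed Genus}

From here on $\eta$ is fixed, and constants may depend on it. Take $k_0=2g-2$, so that $F_{g,h}$ is the coefficient of $N^h$ in $f_{k_0+h}$. For $h\le k_0/10$, apply Cauchy's formula to (\ref{dispeq}) on the circle $|N|=\lambda k_0$. The two terms contribute equally, since $k\equiv h\pmod 2$. We get
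\[
F_{g,h}=\frac1{\pi i}\int_I\frac{dg_s}{g_s^{k_0+h+1}}\,[N^h]\CZ(N,g_s)+O\big(e^{-c_0k_0}\,\Omega_{k_0}(7/\lambda)^h\big).
\]
For $h>k_0/10$, both $F_{g,h}$ and this integral are at most $C^h\Omega_{k_0}$. For $F_{g,h}$ this follows from (\ref{maps}). For the integral it follows from the bound $|\CZ|\le C^{k_0}$ on the circle. The series $\widehat F_g$ thus converge in a common disk. Multiplying by $t^h$ and summing, we obtain, uniformly for complex $|t|<t_0$ with $t_0$ small,
\be\label{fixedgenus}
\widehat F_g(t)=\frac1{\pi i}\int_I\frac{dg_s}{g_s^{2g-1}}\,\CZ(t/g_s,g_s)+O\big(e^{-cg}\,\Omega_{2g-2}\big).
\ee

\begin{proof}[Proof of Theorem \ref{main}]
Decrease $t_0$ so that $\frac17<A(t)<\frac16$ for $0<t<t_0$, which is possible by (\ref{explicit}). For such $t$, the function $\CZ(t/g_s,g_s)$ has the asymptotic expansion (\ref{mu}). The saddle--point $g_s=A(t)/k_0$ lies well inside $I$. Each term of the expansion therefore integrates to the stated Gamma function, up to an exponentially small relative error, and the remainder is bounded in the same way. Since $A(t)<\frac16$, the error in (\ref{fixedgenus}) is exponentially smaller than these terms.
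\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
As $t\to0^+$, both $-t\partial_t\log A$ and $\varsigma$ are asymptotic to $6t\log(1/t)$. So $t$ is well defined and $\varsigma>0$. Integrate (\ref{fixedgenus}) over the circle $te^{i\phi}$, $|\phi|\le\pi$. Stirling's formula and the reflection formula give $|1/\Gamma(N)|\le C|N^{1/2-N}e^N|$ for $|N|\ge1$ and $|\arg N|\le\pi$. Hence $|\CZ|\le Ce^{-\re A(te^{i\phi})/g_s}$. For small $t$, (\ref{mu}) gives
\[
\re A(te^{i\phi})\ge A(t)+c\,t\log(1/t)\,\phi^2 .
\]
The double integral is therefore concentrated at $\phi=0$ and $g_s=A(t)/2g$. By the choice of $t$, this is a critical point of its phase $-2g\log g_s-A(te^{i\phi})/g_s-ih\phi$. Laplace's method gives the leading term of Theorem \ref{main}, multiplied by $t^{-h}(4\pi g\varsigma)^{-1/2}$.
\end{proof}

\subsection{Examples}

We first check the normalizations with one matrix. The potential $-z+z^3/3$ of \cite{msw2} corresponds to $|x_*|^2=8$. Formula (\ref{explicit}) then gives $2\pi\mu_0^2=t/64+O(t^2)$, in agreement with the one--loop factor $-\hat q$ computed there. For $W=1$, the coefficient of $t$ in (\ref{fixedgenus}) gives $F_{g,1}\sim\pi^{-1}6^{2g-2}\Gamma(2g-2)$. This agrees with the exact count of one--face cubic maps \cite{wl},
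\[
F_{g,1}=\frac{(6g-3)!}{3(2g-1)\,12^g\,g!\,(3g-2)!}.
\]

Next, place spins $\sigma$ on the triangles of a triangulation. Give them weights $\pi_\sigma>0$, and let neighboring spins interact with weight $\sum_aB_{\sigma a}B_{\sigma'a}$, where $B\ge0$. This is the model with
\[
W_{abc}=\sum_\sigma\pi_\sigma B_{\sigma a}B_{\sigma b}B_{\sigma c}.
\]
The ferromagnetic $Q$--state Potts model, with $\pi_\sigma=1/Q$ and interaction $1+\kappa\delta_{\sigma\sigma'}$, is of this form. So are $p$ independent copies of it on the same surface, for which $W$ is a tensor power.

For small $\kappa$ the tensor is close to a pure cube, so (H) holds. The maximum is unique, and hence invariant under permutations of the spin values. With $\vartheta=\kappa/(Q+\kappa)$, one finds $|x_*|^2=(1-\vartheta)^{3p}$. The non--zero eigenvalues of $T$ are $\vartheta^i$, $0\le i\le p$, with multiplicities $\binom pi(Q-1)^i$. Theorems \ref{main} and \ref{count} apply, with
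\be
A(t)=\frac{(1-\vartheta)^{3p}}6+t\log\Big[\frac te\,(1-\vartheta)^{-3p}\prod_{i=1}^p(1-\vartheta^i)^{\binom pi(Q-1)^i}\Big]+O(t^2).
\ee

\section{Conclusions and Outlook}

We have shown that the one--instanton formula for the large genus free energy does not depend on solvability. It holds, at small 't~Hooft parameter, for generic cubic multi--matrix models with symmetric non--negative couplings. The amplitude that appears is the degenerate two--cut partition function of \cite{msw2}. Its exact Gaussian factor $1/\Gamma(N)$ is correct for complex $N$ as well.

Several questions remain open. Our value of $t_0$ is small and depends on $W$, and we say nothing about the approach to a critical point. We have used non--negativity in all the a priori bounds. We have not treated potentials with several maxima, as in a phase with broken symmetry, nor interactions of higher degree. Finally, we do not prove Borel summability, and the remainder in (\ref{fixedgenus}) is too large to detect the higher sectors $Z(N-\ell,\ell)$. Reaching them would require a version of Proposition \ref{gauss} in which $\ell$ eigenvalues are separated.

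\appendix

\section{A Single Polygon}

We prove Proposition \ref{gauss} for $l=(2m)$. The Harer--Zagier formula \cite{hz} states that $c_m=\CG_{(2m)}(N)/\m(m)$ is the coefficient of $z^{m+1}$ in $\frac12\big(\frac{1+z}{1-z}\big)^N$. Consequently
\be\label{hzrec}
(m+1)c_m-2Nc_{m-1}-(m-1)c_{m-2}=0 .
\ee
Fix $J$ and $M$. For $m>J$, put
\[
y_m(N)=\frac{\CI_{(2m)}(N)}{\m(m)}=\kappa_m\sum_{j=0}^J\frac{\rho_{\emptyset,j}}{\prod_{i=1}^j(2m+2N-1-2i)},\qquad\kappa_m=\frac{\m(N-1+m)}{\Gamma(N)\,\m(m)} .
\]
Substituting $y_m$ into the left--hand side of (\ref{hzrec}) gives $\kappa_m\mathcal Q(m)$, where $\mathcal Q$ is a rational function of $m$. The coefficients of its expansion at infinity are polynomials in $N$.

For positive integer $N$, the sum over all $j$ is finite and gives exactly $c_m$. So $\mathcal Q(m)=O(m^{-J})$ for these $N$, and hence for all $N$. For a large constant $C_1$, the function $\mathcal Q$ has no poles in $|m|\ge C_1J$. By (\ref{ybound}) it is bounded by $C^MJ$ on $|m|=C_1J$. Schwarz's lemma gives $|\mathcal Q(m)|\le C^MJ(C_1J/m)^J$ for $m\ge C_1J$. By (\ref{gamma}), the sequence
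\[
e_m=c_m-y_m(N)-(-1)^{m+1}y_m(-N)
\]
therefore satisfies (\ref{hzrec}) up to an error $J(Cm/M)^M(CJ/m)^J$.

Now let $m\to\infty$ at fixed $N$. By Darboux's method, the singularity at $z=1$ contributes to $c_m$ the factor $2^Nm^{N-1}/\Gamma(N)$ times a series in $1/m$ whose coefficients are polynomials in $N$. The singularity at $z=-1$ contributes $(-1)^{m+1}$ times the same expression at $-N$. The expansion of $y_m(N)$ has the same form as the first contribution. For positive integer $N$ the two agree through relative order $m^{-J}$, and so they agree for all $N$. Thus $e_m=O(m^{M-J})$.

Finally, solve the recursion backwards from infinity. The step at $i$ multiplies $\max(|e_i|,|e_{i-1}|)$ by at most $1+(2M+2)/(i-1)$. The steps from $m'$ down to $m$ therefore give a factor of at most $(m'/m)^{2M+2}$. Since $J\ge5M$, the term from infinity vanishes, and
\[
|e_m|\le\sum_{m'>m}\Big(\frac{m'}m\Big)^{2M+2}J\Big(\frac{Cm'}M\Big)^M\Big(\frac{CJ}{m'}\Big)^J\le\Big(\frac{Cm}M\Big)^{CM}\Big(\frac{CJ}m\Big)^J. \qquad\qed
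\]

\section{Proof of Lemma \ref{tails}}

\emph{Removing the face weights.} Let $S$ be a set of vertices, to be chosen below. Fix the kinds of the vertices and the colors of their corners. For each half--edge fix also its flavor and whether it is a leg. If it is not a leg, fix the kind of the vertex at the other end, and whether that vertex lies in $S$. These data determine whether a diagram is in class (ii) or (iii), and whether $S$ is a union of clusters. The diagrams with given data are the gluings of Lemma \ref{faces}, with a bounded number of classes.

Pair also the black legs in all possible ways, leaving out one of them if $b$ is odd. The number of ways is $\m(b/2)$, up to a polynomial factor. All components but one then contain a black face of length $0$, except that one such face may have length $1$. Hence
\[
\prod_{\rm white}\omega_{2M}\le CM\,(1+2M)^{-\#\,\rm components}\prod_{\rm all\ faces}\omega_{2M}.
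\]
By Lemma \ref{faces}, at the cost of a factor $e^{\eta^3k}$ we may replace majorants by the \emph{bare weights} $\wt\cdot\m(b/2)\m(b'/2)$, summed over all diagrams with the given data. The same reduction applies to the connected graphs in the last sentence of the lemma. Their bare weights are bounded by those of the white diagrams obtained by cutting all edges of flavor $0$. It remains to estimate bare weights.

\emph{Counting half--edges.} For $\alpha=(a,i,j)$, let $n_\alpha$ be the number of half--edges of flavor $a$ with color $i$ on the left and color $j$ on the right. Black is color $1$ and white is color $2$. Given the kinds, flavors and corner colors, the number of diagrams, weighted by $\m(b/2)\m(b'/2)$, is at most
\be\label{match}
k^C\prod_\alpha(n_\alpha/e)^{n_\alpha/2}.
\ee
This is Stirling's formula. For flavor $0$, one first glues the half--edges at vertices of kind $+$ and uses $\m(s)=(2s-1)\m(s-1)$.

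The sum of $n!\,\wt$ over flavors and corner colors with given $(n_\alpha)$ is the coefficient of $\prod X_\alpha^{n_\alpha}$ in $(\tr\widetilde w(X))^n$, where $X$ is a tuple of $2\times2$ matrices. By positivity it is at most $(\tr\widetilde w(X))^n/\prod X_\alpha^{n_\alpha}$, evaluated at $X_\alpha=\sqrt{n_\alpha}$. So, for given kinds and $(n_\alpha)$, the total bare weight is at most
\be\label{types}
k^C\,\Omega_k\,\big(3\tr\widetilde w(\xi)\big)^n,\qquad\xi_\alpha=\sqrt{n_\alpha/3n}.
\ee
Here $\xi$ is a tuple of real symmetric matrices with $\|\xi\|=1$. There are at most $e^{C\delta\log(1/\delta)k}$ choices of kinds, and polynomially many choices of $(n_\alpha)$. By Lemma \ref{orbit}, the diagrams with ${\rm dist}(\xi,\CO)>\eta^{6/5}$ contribute at most $e^{-c\eta^{12/5}k}\Omega_k$, which is small enough. We may therefore assume that $\xi$ is within $\eta^{6/5}$ of some $z_*\otimes vv^\dagger$.

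\emph{Classes {\rm(ii)} and {\rm(iii)}.} The number of half--edges of flavor $0$ is $6\eta x_{*1}^2k\,(1+O(\eta^{7/10}))$. At most $6\delta k$ of them are not legs. This excludes (ii).

If $b'\le2J$, then at most $8\delta k$ half--edges of flavor $0$ have a white side. So $\sqrt\eta\,x_{*1}|v_2|\le C\eta^{6/5}$, that is, $|v_2|\le C\eta^{7/10}$. It follows that $O(\eta^{7/5}k)$ edges have a white side, and that
\[
q\le3k\big(|v_2|^2+\eta^{6/5}\big)^2\le C\eta^{12/5}k .
\]
This excludes (iii).

\emph{Class {\rm(i)} and the total sum.} Let $S$ be a union of clusters that contains all vertices of kind $\pm$, and put $s=|S|$. We count half--edges separately in $S$ and in its complement. Edges of non--zero flavor stay within one of these two parts, and there are at most $C\eta k$ half--edges of flavor $0$ in all.

Suppose first that $s\le\sqrt\eta\,n$, and that $p$ half--edges in $S$ have flavor $0$. There are $\binom ns$ choices of $S$. The vertex weights in $S$, summed over decorations, give at most $C^s\eta^{p/2}$. The half--edges in $S$ contribute at most $(Cs)^{(3s-p)/2}(C\eta k)^{p/2}$ to the analog of (\ref{match}). Treating the complement as in (\ref{types}) gives at most $k^C\Omega_kC^sn^{-3s/2}$. The total bare weight for given $s$ is thus at most
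\be\label{small}
k^C\,\Omega_k\Big[C\max\Big(\sqrt{s/n},\ \eta^3n/s\Big)\Big]^s .
\ee
Take $S$ to be the set of vertices of kind $\pm$, and sum over $s\le\delta k$. This gives $e^{C\eta^3k}\Omega_k$, and proves the first assertion of the lemma. For $\delta k<s\le\sqrt\eta\,n$, the bracket in (\ref{small}) is at most $C\eta^{1/4}$.

Suppose next that $\sqrt\eta\,n\le s\le3n/4$. Treat both parts as in (\ref{types}). Allowing edges of flavor $0$ between the parts costs at most $2^{C\eta k}$. Including the choices of $S$ and of the kinds, the total is at most
\[
k^C\,\Omega_k\binom ns^{-1/2}e^{C\eta k}\le e^{-c\sqrt\eta\,k}\,\Omega_k .
\]

Every diagram in class (i) admits such a set $S$ with $\delta k<s\le3n/4$. If the largest cluster has at least $n/3$ vertices, take its complement. Otherwise collect clusters until their total size lies between $n/3$ and $2n/3$, and add those of kind $\pm$. The last two estimates now give the bound for class (i). \qed

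\end{document}
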